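# A short proof of virtual contraction based tracking for flexible-joint port-Hamiltonian robots

Claude

*Autonomous unpublished manuscript*

**Summary.** Reyes-Báez, van der Schaft, Jayawardhana and Pan constructed a family of tracking controllers for flexible-joint robots in the port-Hamiltonian framework. We give an elementary proof of their main result, with the same controllers, storage function and rate. Their metric inequality, imposed at every closed-loop state, is shown to force the metric to depend on time only. The closed loop then consists of two equations, and one energy identity gives strict differential passivity. When the rate and the link metric are uniformly positive, the same identity gives contraction and global exponential tracking. No theorem of contraction theory is used.

**Keywords:** flexible-joint robots, tracking control, port-Hamiltonian systems, differential passivity, virtual systems

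## 1 Introduction

In a flexible-joint robot (FJR) the motors act on the links only through springs, so tracking is an underactuated problem. The standard model is due to Spong [3]. For rigid robots, Slotine and Li [4] introduced a tracking design whose analysis rests on a quadratic error energy and a skew-symmetry property. Brogliato, Ortega and Lozano [5] compare passivity-based and backstepping designs for FJRs, in which the torque wanted at the links determines a reference for the motors. These works use Euler–Lagrange models.

In the port-Hamiltonian (pH) framework, Jardón-Kojakhmetov, Muñoz-Arias and Scherpen [6] treat FJRs by singular perturbations. Reyes-Báez et al. [1], extending the conference paper [2], use virtual systems in the sense of Wang and Slotine [7]. Their main result, Proposition 1 and Corollary 1 in [1, Section 4.1], says that the closed-loop virtual system is strictly differentially passive and contractive, and that the robot tracks its reference globally and exponentially.

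The argument of [1, 2] is the only one we know for this family of controllers. It draws on five auxiliary results:

- a tracking lemma for rigid robots;
- a normal-form lemma for variational systems;
- the interconnection theorem for differential passivity [8];
- the differential Lyapunov theorem, with its Finsler distance [9];
- the virtual contraction theorem [7].

The present proof needs none of them. We first observe that the hypothesis of [1] prevents the metric from depending on the state. Links and motors can then be written together as two equations with a single nonlinear term. Variations, differences of solutions and the robot's own error all obey a linear system of the same form, so one computation handles all three. It also shows that solutions exist for all future time, which the virtual contraction theorem presupposes.

The individual tools are known. The energy computation is of the type used in [4, 5], and the cancellation of the spring coupling is part of the design in [1, 2]. Averaging a Jacobian along a segment is Demidovich's argument; see Pavlov et al. [10]. Viewing the robot as a solution of its virtual system is the idea of [7]. Our observation on the metric is analogous to the Killing-field condition of Manchester and Slotine [11].

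Section 2 fixes terminology and Section 3 states the problem. Section 4 contains the controller and the complete proof. Section 5, which the proof does not use, shows that nothing is lost in our reading of the metric inequality and of the rate. Section 6 concludes.

## 2 Preliminaries

All data and inputs are smooth, and $|\cdot|$ is the Euclidean norm. We write $\lambda_{\min}$ for the least eigenvalue of the symmetric part of a matrix.

### 2.1 Differential passivity and contraction

Consider a system with state $z$, input $\omega$ and output $y$. Let $(\delta z,\delta\omega,\delta y)$ solve its linearization along a trajectory. A positive definite quadratic form $W$ in $\delta z$, possibly depending on $(z,t)$, is a candidate differential Lyapunov function [9], with Finsler structure $\sqrt W$.

**Definition 1.** The system is *strictly differentially passive*, with storage function $W$ and rate function $\beta>0$, if

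$$\dot W\le-\beta W+\delta y^\top\delta\omega \tag{1}$$

for all states and variations. It is *contractive* for $\omega=0$ if $\dot W\le-\beta_*W$ holds for that input, with a constant $\beta_*>0$.

### 2.2 Workless forces of mechanical systems

Let $M(q)$ be a symmetric positive definite inertia matrix, and put $\dot q=M^{-1}p$ and $\partial_i=\partial/\partial q_i$. As in [1], where the construction is credited to Arimoto and Miyazaki, define

$$E=S-\tfrac12\dot M,\qquad S_{ij}=\tfrac12\sum_r(\partial_jM_{ir}-\partial_iM_{jr})\,\dot q_r. \tag{2}$$

The matrix $S$ is skew-symmetric, and $(S\dot q)_i=\frac12(\dot M\dot q)_i-\frac12\dot q^\top(\partial_iM)\dot q$. Therefore

$$E+E^\top=-\dot M,\qquad EM^{-1}p=\frac{\partial}{\partial q}\Big(\tfrac12p^\top M^{-1}p\Big). \tag{3}$$

## 3 Problem statement

### 3.1 The port-Hamiltonian robot model

The index $k\in\{\ell,m\}$ refers to links or motors, with positions and momenta $q_k,p_k\in\mathbb R^n$. When this index is omitted, vectors are stacked and matrices are block diagonal. The state is $x=(q,p)$.

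The inertia matrices $M_k(q_k)$ and the constant $n\times n$ stiffness matrix $K$ are symmetric positive definite. The damping matrices $D_k(q_k,p_k)$ are positive semidefinite. With $P(q)=P_\ell(q_\ell)+P_m(q_m)$ and $\zeta=q_m-q_\ell$, the robot is

$$H=\tfrac12p^\top M^{-1}p+P(q)+\tfrac12\zeta^\top K\zeta, \tag{4}$$

$$\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}-D\frac{\partial H}{\partial p}+\begin{bmatrix}0\\u\end{bmatrix}. \tag{5}$$

### 3.2 The tracking problem

A link reference $q_{\ell d}(t)$, $t\ge0$, is given. We seek a feedback $u(x,t)$ under which every solution of (5) exists for all future time and $q_\ell-q_{\ell d}$ tends to zero exponentially.

## 4 Control design and convergence analysis

### 4.1 The controller and the main result

We keep the three design steps of [1].

#### 4.1.1 Step 1: The virtual system

Fix a trajectory $x(t)$ of the robot. From now on $M$, $E$ and $D$ are evaluated along it, so they are functions of time. The virtual system has state $x_v=(q_v,p_v)$ and, with $\zeta_v=q_{mv}-q_{\ell v}$, reads

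$$\dot q_v=M^{-1}p_v,\qquad \dot p_v=-\nabla P(q_v)-(E+D)M^{-1}p_v+\begin{bmatrix}K\zeta_v\\u_v-K\zeta_v\end{bmatrix}. \tag{6}$$

By (3), $x_v=x$ solves (6) when $u_v=u$.

#### 4.1.2 Step 2: The virtual controller

For $k\in\{\ell,m\}$ the design data are:

- a constant gain $K_{kd}>0$;
- a map $\phi_k:\mathbb R^n\to\mathbb R^n$ with $\phi_k(0)=0$;
- a symmetric positive definite metric $\Pi_k(e_k,t)$ whose rows are conservative vector fields in $e_k$.

With external inputs $\omega_k$, put

$$e_k=q_{kv}-q_{kd},\quad p_{kr}=M_k\big(\dot q_{kd}-\phi_k(e_k)+\bar v_k\big),\quad \sigma_k=p_{kv}-p_{kr},\quad y_k=M_k^{-1}\sigma_k, \tag{7}$$

$$\tau_k=\dot p_{kr}+\nabla P_k(q_{kv})+(E_k+D_k)M_k^{-1}p_{kr}-\int_0^{e_k}\Pi_k(\xi,t)\,d\xi-K_{kd}y_k+\omega_k. \tag{8}$$

These formulas are applied first to the links and then to the motors, with

$$\bar v_\ell=0,\qquad q_{md}=q_{\ell v}+K^{-1}\tau_\ell,\qquad \bar v_m=-\Pi_m^{-1}Ky_\ell,\qquad u_v=\tau_m+K\zeta_v. \tag{9}$$

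This is the controller of [1].¹ Dots denote total derivatives along (5) and (6).

The construction is *triangular*. List the variables, actual and virtual alike, in the order $q_\ell,p_\ell,q_m,p_m$. The derivative of each of the first three involves no variable beyond the next one. Hence each reference $q_{\ell d},p_{\ell r},q_{md},p_{mr}$ depends only on time and on the variables that precede its own. Here $\omega(t)$ counts as a function of time.

It follows that $\dot p_{mr}$ contains neither $u$ nor $u_v$, so (9) defines a feedback $u_v(x_v,x,t)$. Back-substitution also shows that $z=(e,\sigma)$ is a global coordinate system for $x_v$.

**Assumption 1** (the metric inequality of [1]). For $k\in\{\ell,m\}$ there is $\beta_k(e_k,t)>0$ such that, at every time and every state of the closed-loop virtual system,

$$\dot\Pi_k-\Pi_k\frac{\partial\phi_k}{\partial e_k}-\frac{\partial\phi_k}{\partial e_k}^{\!\top}\Pi_k\le-2\beta_k\Pi_k. \tag{10}$$

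**Lemma 1.** *Under Assumption 1, $\Pi_k$ depends on $t$ only.*

*Proof.* We have $\dot e_k=M_k^{-1}p_{kv}-\dot q_{kd}$, and neither $e_k$ nor $\dot q_{kd}$ depends on $p_{kv}$. So, at any fixed $(e_k,t)$, the velocity $\dot e_k$ takes every value in $\mathbb R^n$. For $a\in\mathbb R^n$, inequality (10) bounds

$$a^\top\dot\Pi_ka=\frac{\partial (a^\top\Pi_ka)}{\partial t}+\frac{\partial (a^\top\Pi_ka)}{\partial e_k}\,\dot e_k$$

from above, independently of $\dot e_k$. An affine function that is bounded above is constant. Hence $\partial(a^\top\Pi_ka)/\partial e_k=0$ for every $a$. ∎

The storage function and the rate of [1] are

$$W=\tfrac12\|\delta z\|_t^2,\qquad\text{where}\quad \|z\|_t^2=e^\top\Pi e+\sigma^\top M^{-1}\sigma, \tag{11}$$

$$\beta=2\min\big\{\beta_\ell,\ \beta_m,\ \lambda_{\min}(D+K_d)\,\lambda_{\min}(M^{-1})\big\}. \tag{12}$$

**Proposition 1.** *Under Assumption 1, the closed-loop virtual system (6)–(9), in the coordinates $z$, is strictly differentially passive from $\delta\omega$ to $\delta y=M^{-1}\delta\sigma$, with storage function (11) and rate (12).*

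*If $\beta\ge\beta_*$ everywhere for a constant $\beta_*>0$, the system is contractive for $\omega=0$, with differential Lyapunov function $W$. Moreover, any two solutions with the same input satisfy, for $t\ge t_0$ in their common interval of existence,*

$$\|z(t)-z'(t)\|_t^2\le \exp\big(-\beta_*(t-t_0)\big)\,\|z(t_0)-z'(t_0)\|_{t_0}^2. \tag{13}$$

*Proof.* By Lemma 1, the integral in (8) equals $\Pi_ke_k$. By (9), $K\zeta_v=\tau_\ell+Ke_m$, so the last vector in (6) is $\tau+(Ke_m,0)$. By (7), $\dot e=y-\phi(e)+\bar v$. The closed loop is therefore

$$\begin{aligned}\Pi\dot e&=-\Pi\phi(e)+G^\top y,\\ \dot\sigma&=-Ge-(E+D+K_d)y+\omega,\end{aligned}\qquad G=\begin{bmatrix}\Pi_\ell&-K\\0&\Pi_m\end{bmatrix}. \tag{14}$$

Every matrix here depends on time only. With $A=\frac{\partial\phi}{\partial e}(e)$, the variations thus satisfy

$$\Pi\,\delta\dot e=-\Pi A\,\delta e+G^\top\delta y,\qquad \delta\dot\sigma=-G\,\delta e-(E+D+K_d)\,\delta y+\delta\omega. \tag{15}$$

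Differentiate $W$. The two terms containing $G$ cancel, and by (3) so do those containing $E$ and $\dot M$:

$$\begin{aligned}\dot W&=\delta e^\top\Pi\,\delta\dot e+\tfrac12\delta e^\top\dot\Pi\,\delta e+\delta y^\top\delta\dot\sigma-\tfrac12\delta y^\top\dot M\,\delta y\\ &=\tfrac12\delta e^\top\big(\dot\Pi-\Pi A-A^\top\Pi\big)\delta e-\delta y^\top(D+K_d)\,\delta y+\delta y^\top\delta\omega.\end{aligned} \tag{16}$$

In the last line, the first term is at most $-\frac\beta2\,\delta e^\top\Pi\,\delta e$ by (10). The second is at most $-\frac\beta2\,\delta\sigma^\top M^{-1}\delta\sigma$, because $|\delta y|^2\ge\lambda_{\min}(M^{-1})\,\delta\sigma^\top M^{-1}\delta\sigma$. This proves (1). If $\beta\ge\beta_*$, taking $\delta\omega=0$ proves contractivity.

Finally, by (14), the difference $z-z'$ also solves (15), with $\delta\omega=0$ and

$$A=\int_0^1\frac{\partial\phi}{\partial e}\big(e'+s(e-e')\big)\,ds.$$

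Since $\Pi$ does not depend on $e$, averaging (10) over $s$ gives $\dot\Pi-\Pi A-A^\top\Pi\le-\beta_*\Pi$. So (16) yields $\frac{d}{dt}\|z-z'\|_t^2\le-\beta_*\|z-z'\|_t^2$, which integrates to (13). ∎

¹ In [1] the formula for $\bar v_m$ is printed with a variation sign on its left side only. By Lemma 1, whose proof does not use that formula, (9) gives $\delta\bar v_m=-\Pi_m^{-1}K\,\delta y_\ell$. This is the term in the closed-loop matrices of [1, Section 4.2.1].

#### 4.1.3 Step 3: Tracking for the robot

We now write out the uniformity that an exponential rate presupposes.

**Assumption 2.** There are constants $\beta_*,c>0$ such that $\beta\ge\beta_*$ and $\Pi_\ell\ge cI$ everywhere.

The first bound holds if $\beta_\ell$ and $\beta_m$ are uniformly positive and the inertia is bounded. The second serves only to pass from the metric to the Euclidean norm.

**Corollary 1.** *Under Assumptions 1 and 2, apply $u(x,t)=u_v(x,x,t)$ with $\omega=0$ to the robot (5). Then every solution exists on $[t_0,\infty)$. Its error $z$, obtained by setting $x_v=x$ in (7)–(9), satisfies*

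$$c\,|q_\ell(t)-q_{\ell d}(t)|^2\le\|z(t)\|_t^2\le\exp\big(-\beta_*(t-t_0)\big)\,\|z(t_0)\|_{t_0}^2. \tag{17}$$

*Proof.* Let $x$ be a solution with maximal interval $[t_0,T)$. Then $x_v=x$ solves the closed-loop virtual system, so $z$ solves (14). So does $z'=0$, because $\phi(0)=0$. Thus (13) gives (17) on $[t_0,T)$.

Suppose $T<\infty$. Since $\Pi(t)$ is continuous and positive definite on $[t_0,T]$, inequality (17) bounds $e$. It also bounds $\sigma_k$ once $q_k$, and hence $M_k(q_k)$, is bounded. By triangularity, the quantities

$$q_\ell=e_\ell+q_{\ell d},\qquad p_\ell=\sigma_\ell+p_{\ell r},\qquad q_m=e_m+q_{md},\qquad p_m=\sigma_m+p_{mr}$$

are bounded one after another. This contradicts the maximality of $T$. ∎

This completes the proof of the main result of [1].

### 4.2 Further properties of the closed loop

**Remark 1 (Bounded trajectories).** In Corollary 1, suppose also that $q_{\ell d}$, its first three derivatives, $\Pi_\ell$, $\dot\Pi_\ell$ and $\Pi_m^{-1}$ are bounded. The four references depend explicitly on time only through these quantities. The last paragraph of the proof then applies on $[t_0,\infty)$ and shows that $x$ is bounded.

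**Remark 2 (Saturated feedback).** For the choice $\phi(e)=\Lambda\tanh(e)$ of [1, Section 5.2], the functions $\beta_k$ have a positive lower bound only on bounded sets of errors. This suffices if the bound is uniform in $t$, $M$ is bounded and $\Pi\ge cI$. Indeed, the proof of (17) with $\beta_*=0$ keeps $e(t)$ in a fixed ball about the origin, and the averaging uses (10) only in that ball. So (17) holds from every initial state, with $\beta_*>0$ depending on the ball.

## 5 Evaluation of the hypothesis and the rate

### 5.1 State-dependent metrics

Lemma 1 uses that $\dot\Pi_k$ in (10) is the derivative along the closed loop. One might try to admit state-dependent metrics by giving $\dot\Pi_k$ another meaning. The passivity conclusion itself rules this out.

**Proposition 2.** *Consider (6)–(9) without Assumption 1. If the storage function (11) satisfies $\dot W\le\delta y^\top\delta\omega$ at all times, states and variations, then $\Pi$ depends on $t$ only.*

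*Proof.* The equation $\dot e=y-\phi(e)+\bar v$ holds for any metric. Take $\delta\sigma=0$, and let $\delta e$ equal $a$ in block $k$ and zero in the other block. If $k=m$, take a state with $y_\ell=0$. Then $\delta y=0$ and $\delta\bar v_k=0$, so

$$2\dot W=a^\top\dot\Pi_ka-2a^\top\Pi_k\frac{\partial\phi_k}{\partial e_k}a\le0.$$

Since $y_k$, and hence $\dot e_k$, is arbitrary, the proof of Lemma 1 applies. ∎

The natural weaker reading computes $\dot\Pi_k$ along the reduced dynamics $\dot e_k=-\phi_k(e_k)$ only. Under that reading, tracking can fail as well.

**Example 1.** Let $n=2$, $M=I$, $D=0$, $P=0$, $q_{\ell d}=0$ and $\omega=0$. For the motors take $\Pi_m=K_{md}=I$ and $\phi_m(e_m)=e_m$. For the links put

$$h(\xi)=\begin{bmatrix}2\xi_1+\sin\xi_1\\ \xi_2\end{bmatrix},\quad \Theta=\frac{\partial h}{\partial\xi},\quad L=\begin{bmatrix}1&-6\\6&1\end{bmatrix},\quad \Pi_\ell=\Theta^2,\quad \phi_\ell=\Theta^{-1}Lh.$$

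Then $I\le\Pi_\ell\le9I$, and the rows of $\Pi_\ell$ are conservative. Along $\dot\xi=-\phi_\ell(\xi)$ we have $\dot h=-Lh$, so $\delta\xi^\top\Pi_\ell\,\delta\xi=|\delta h|^2$ has derivative $-2|\delta h|^2$. The weaker reading of (10) thus holds with $\beta_\ell=\beta_m=1$.

At $\xi_*=(\pi,\pi)$ we find

$$f:=\phi_\ell(\xi_*)=\pi(-4,13),\qquad g:=\int_0^{\xi_*}\Pi_\ell\,d\xi=\pi(\tfrac92,1),\qquad g^\top f=-5\pi^2.$$

The matrix

$$N=\frac{gg^\top}{5\pi^2}+\Big(I-\frac{ff^\top}{|f|^2}\Big)$$

is positive definite, since its two summands are positive semidefinite and have no common null vector. It satisfies $Nf=-g$. Choose $K=N^{1/2}$ and $K_{\ell d}=N/2$.

At the state $q_\ell=q_m=\xi_*$, $p=0$, both $\dot q$ and $\dot p_\ell$ vanish, and hence so do all dotted terms in (7) and (8). These formulas and (9) give

$$y_\ell=f,\qquad \tau_\ell=\tfrac12Nf,\qquad e_m=-\tfrac12Kf,\qquad y_m=\tfrac12Kf,\qquad u=-e_m-y_m=0.$$

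The robot therefore stays at rest at $q_\ell=\xi_*\ne q_{\ell d}$.

### 5.2 The convergence rate

The rate (12) of [1] governs the storage function and the squared error. For the error itself, (17) gives half of it, which is the rate stated in [2, Corollary 2]. This cannot be improved in general.

**Example 2.** Let $n=1$, $K=1$, $M=\Pi=K_d=I$, $D=0$, $\omega=0$ and $\phi(e)=e$, so that $\beta=2$. System (14) becomes $\dot e=-e+G^\top y$, $\dot y=-y-Ge$. Let $a$ be an eigenvector of

$$G^\top G=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}$$

with eigenvalue $\mu^2>0$. Its first entry is nonzero, and

$$e(t)=\exp(-t)\cos(\mu t)\,a,\qquad y(t)=-\mu^{-1}\exp(-t)\sin(\mu t)\,Ga$$

is a solution. Its link error decays with exponent exactly $\beta/2$.

## 6 Conclusions

Under the metric inequality of [1], the metric depends on time only and the closed loop takes the form (14). Identity (16) gives strict differential passivity. Under the uniform bounds of Assumption 2 it also gives contraction, global existence and exponential tracking. By Proposition 2, global differential passivity with a state-dependent metric would require a different controller or a different storage function.
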